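\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\textbf{Short Proofs of Exhaustiveness and Consistency for Generative
Nonlinear Sufficient Dimension Reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative sufficient dimension reduction (GenSDR) learns a representation of
the covariates by fitting a conditional velocity field. Xu, Yu and Huang showed
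that it is exhaustive at the population level and, as their main result, that
its empirical version recovers the conditional distribution in Wasserstein
distance. We give short proofs of both theorems. The first follows from a
connectedness argument. For the second, one covariance inequality gives the
smoothness of the velocity field, one explicit formula gives the approximating
Lipschitz network, and one Gr\"onwall estimate controls the sampler. The
resulting bound is free of the original logarithmic prefactors, needs no upper
Hessian bound, and allows a coarser time grid. An example shows that one
derivative condition in the original statement must be read as a Lipschitz
condition.
\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces covariates $X\in\R^{d_x}$ by a
summary that determines the conditional law of a response $Y\in\R^{d_y}$. In
the nonlinear theory of \citet{lee}, the target is the central $\sigma$-field
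$\mathcal G_{Y|X}$. Up to null sets, this is the smallest
$\mathcal G\subseteq\sigma(X)$ with $Y\indep X\mid\mathcal G$. One supposes
that it is generated by a map $R_0:\R^{d_x}\to\R^d$, so that
\begin{equation}\label{eq:sdr}
Y\indep X\mid R_0(X).
\end{equation}
A map $R$ is exhaustive when $\mathcal G_{Y|X}\subseteq\sigma(R(X))$.

The GenSDR method of \citet{xu} fits a velocity field of the form
$g(R(x),y,t)$ by least squares. Their Theorem~1 says that population
minimizers are exhaustive. Their Theorem~3, the sample-level result, bounds the
Wasserstein error of the generated conditional law. For linear interpolants,
\citet{cao} has since given a short proof of population-level sufficiency
through Tweedie's formula. That argument relies on Gaussian convolution and
does not cover general interpolants. \citet{zeng} study a related criterion
built on conditional optimal transport.

At the sample level, the closest analyses are those of \citet{gao} and
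\citet{huang}, which treat other network classes and have no learned reduction.
They divide the error into approximation, estimation and flow stability, the
last handled by Gr\"onwall's inequality as in \citet{albergo} and
\citet{benton}. In this paper we keep that division and shorten the work inside
it. Table~\ref{tab} compares our route with the one laid out in the main text of
\citet{xu}. Their supplement was not available to us, and we use none of their
lemmas.

\begin{table}[t]
\centering\small
\caption{Two routes to the sample-level theorem.}\label{tab}
\begin{tabular}{lp{5.6cm}p{5.6cm}}
\toprule
Ingredient & \citet{xu} & This paper\\ \midrule
Smoothness & Explicit derivative formulas and conditional moments up to order
three & One covariance inequality, used twice\\
Approximation & Network approximation theory for Sobolev classes & One formula,
proved in full\\
Sampling & Continuous and discretized learned flows & Discretized flow only\\
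Logarithmic factors & Carried to the final bound & Absorbed in one line\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. First, we prove exhaustiveness from four of the six
original conditions, by showing that they force full support at all times.
Second, we give an elementary construction of a ReLU network of width $M$ that
approximates a Lipschitz function of $k$ variables within $O(M^{-2/k})$ and at
most triples its Lipschitz constant. Third, we remove the bookkeeping from the
error analysis. The derivatives of the velocity field are bounded without being
expanded, and early stopping leaves a spare exponential factor that cancels all
logarithmic losses. Beyond textbook facts, we quote only the Brascamp--Lieb
inequality and the standard deviation bound for bounded least squares.

Section~\ref{sec:pre} fixes the setting and states these two tools.
Sections~\ref{sec:pop} and~\ref{sec:err} present the population-level and
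sample-level results, and Section~\ref{sec:con} concludes. All proofs are in the
Supplementary Material that follows.

\section{Preliminaries}\label{sec:pre}

\subsection{Neural networks}

A network of depth $L$ and width $M$ is a fully connected multi-layer perceptron
with $L$ hidden layers of at most $M$ units, activation $a_+=\max(a,0)$, and
unrestricted weights. The identity, the maximum of two numbers, and clipping to
an interval each take one hidden layer of at most three units. In particular, a
network can be padded to a larger depth or width.

\subsection{Conditional stochastic interpolation}

Let $\mathcal I(y_0,y_1,t)$ be a continuous interpolant, differentiable in $t$,
that equals $y_0$ at $t=0$ and $y_1$ at $t=1$. Take $\eta\sim N(0,I_{d_y})$
independent of $(X,Y)$, put $Y_t=\mathcal I(\eta,Y,t)$, and let $\pi_t(x)$ be
the law of $Y_t$ given $X=x$. The conditional velocity field and its ODE are
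\begin{equation}\label{eq:ode}
b_0(x,y,t)=\E[\partial_t\mathcal I(\eta,Y,t)\mid X=x,Y_t=y],\qquad
\dot Z_t=b_0(x,Z_t,t),\quad Z_0=\eta .
\end{equation}

\subsection{Two classical inequalities}

Suppose that $\xi$ has density proportional to $e^{-U}$ on a convex set and zero
elsewhere, and that $U-\lambda\|\cdot\|_2^2/2$ is convex for some $\lambda>0$.
Then every polynomial $f$ satisfies
\begin{equation}\label{eq:bl}
\mathrm{Var}\,f(\xi)\le\lambda^{-1}\E\|\nabla f(\xi)\|_2^2 ;
\end{equation}
see \citet[Theorem 4.1]{bl} and, for convex domains, \citet{bobkov}.

Next, let $(\zeta_i,V_i)$, $1\le i\le n$, be independent copies of $(\zeta,V)$,
where $n\ge3$ and $|V|\le B$. Put $h_0(\zeta)=\E[V\mid\zeta]$. Let $\mathcal H$
be a class of functions bounded by $B$, all computed by one ReLU architecture
with $S\ge2$ parameters and depth $L$. With probability at least $1-1/n$, every
$h\in\mathcal H$ satisfies
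\begin{equation}\label{eq:ls}
\E(h-h_0)^2(\zeta)\le\frac2n\sum_{i=1}^n
\bigl\{(h(\zeta_i)-V_i)^2-(h_0(\zeta_i)-V_i)^2\bigr\}
+\frac{CB^2SL\log S\log n}{n},
\end{equation}
where $C$ is absolute. Indeed, rescale to $B=1$. By
\citet[Theorem 11.4]{gyorfi}, the inequality with last term $u>0$ fails with
probability at most $14\mathcal N(u/80)e^{-nu/5136}$, where $\mathcal N$ is the
uniform empirical $L_1$ covering number. If $\mathcal H$ has pseudo-dimension at
most $v$, then $\mathcal N(\epsilon)\le e(v+1)(4e/\epsilon)^v$ for
$\epsilon\le1$ \citep{haussler}. One may take $v=CSL\log S$ \citep{bartlett}.
Choosing $u$ to be a large multiple of $v\log n/n$ gives \eqref{eq:ls}.

\subsection{Notations}

We write $\cZ=\supp(R_0(X))$ and $a\vee b=\max(a,b)$. A dot denotes a time
derivative, and $1_k$ is the vector of $k$ ones. The positive constants $c,C$
may change from line to line. They depend on the dimensions, the interpolant and
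the constants in the assumptions, but never on the sample size or the stopping
time. Minimizers are assumed to exist, and empirical ones to be measurable.

\section{Population-level validity}\label{sec:pop}

Given function classes $\cF_1$ and $\cF_2$, GenSDR selects a minimizer
$(g^*,R^*)\in\cF_1\times\cF_2$ of
$$
\mathcal L(g,R)=\int_0^1\E\|\partial_t\mathcal I(\eta,Y,t)-g(R(X),Y_t,t)\|_2^2\dd t .
$$
Let $\nu_0$ be the same integral with $b_0(X,Y_t,t)$ in place of $g(R(X),Y_t,t)$.

\begin{theorem}\label{thm:pop}
Assume that
\begin{enumerate}[label=(\roman*)]
\item $b_0$ is continuous on $\supp(X)\times\R^{d_y}\times[0,1]$, the members of
$\cF_1$ and $\cF_2$ are continuous, and some pair in $\cF_1\times\cF_2$
satisfies $g(R(X),Y_t,t)=b_0(X,Y_t,t)$ a.s.\ for a.e.\ $t$;
\item $\nu_0<\infty$;
\item each point of $\supp(X,Y_t)$ lies in $\supp(X,Y_s)$ for almost every $s$
in some neighborhood of $t$ in $[0,1]$;
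\item for each $x\in\supp(X)$, the ODE \eqref{eq:ode} has a unique solution, and
$Z_t\sim\pi_t(x)$ for all $t\in[0,1]$.
\end{enumerate}
Then every minimizer satisfies $\mathcal G_{Y|X}\subseteq\sigma(R^*(X))$.
\end{theorem}

These conditions follow from conditions (ii), (iii), (iv) and (vi) of
\citet[Theorem 1]{xu}, respectively. Their injectivity condition (i) and their
conditional support condition (v) are not needed.

\section{Error analysis for general cases}\label{sec:err}

From now on $Y_t=\alpha_t\eta+\beta_tY$, where $\alpha_0=\beta_1=1$ and
$\alpha_1=\beta_0=0$. Let $p_1(\cdot|z)$ be the density of $Y$ given $R_0(X)=z$.
Define $\mu(z,y,t)=\E[Y\mid R_0(X)=z,Y_t=y]$ by Bayes' formula. By
\eqref{eq:sdr}, whenever $\alpha_t>0$ we have $b_0(x,y,t)=g_0(R_0(x),y,t)$ with
\begin{equation}\label{eq:g0}
g_0=\dot\beta_t\mu+\frac{\dot\alpha_t}{\alpha_t}(y-\beta_t\mu).
\end{equation}

\subsection{Smoothness of the conditional velocity field}

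\begin{lemma}\label{lem:smooth}
Assume that, for some positive constants $\kappa,\rho,\underline c,\bar c$ and
all $z\in\cZ$,
\begin{enumerate}[label=(\roman*)]
\item $\alpha,\beta\in C^2[0,1]$, and $\alpha_t\beta_t>0$ on $(0,1)$;
\item $p_1(\cdot|z)$ equals $e^{-U(\cdot,z)}$ on a convex set and vanishes
elsewhere, with $\nabla_\xi^2U\succeq\kappa I_{d_y}$;
\item $\underline c\le p_1(\xi|z)\le\bar c$ whenever $\|\xi\|_2\le\rho$.
\end{enumerate}
Then $p_1(\xi|z)\le Ce^{-\kappa\|\xi\|_2^2/4}$, and on
$\cZ\times\R^{d_y}\times[0,1)$,
$$
\|g_0\|_2\le\frac{C(1+\|y\|_2)}{\alpha_t},\qquad
\|\nabla_yg_0\|_2\le\frac{C}{\alpha_t},\qquad
\|\partial_tg_0\|_2\le\frac{C(1+\|y\|_2)}{\alpha_t^2}.
$$
\end{lemma}

Lemma~\ref{lem:smooth} replaces Lemmas 2, 3 and 5 and Proposition 3 of
\citet{xu}, who use \eqref{eq:bl} to bound the conditional covariance of $Y$. We
apply \eqref{eq:bl} to the derivative of the log-likelihood as well, so no third
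moment appears. The growth of $\mu$ is then read off from its Lipschitz
constant, a device also used by \citet{gao}.

\subsection{Approximation with Lipschitz control}

\begin{lemma}\label{lem:net}
Let $\Omega\subseteq[-A,A]^k$, and let $f:\Omega\to\R$ be $\gamma$-Lipschitz for
$\|\cdot\|_1$. For every integer $m\ge2$ there is a network $F$ of width at most
$C_km^k$ and depth at most $C_k\log m$ that is $3\gamma$-Lipschitz on $\R^k$ for
$\|\cdot\|_1$ and satisfies
$$
\sup_\Omega|F-f|\le 2kA\gamma\,m^{-2}.
$$
Here $C_k$ depends only on $k$.
\end{lemma}

The proof folds $m^k$ coarse cells onto a single cell, interpolates there with
one shared set of hat functions, and reassembles the pieces by a maximum. The
rate itself is known \citep{shen}, and each ingredient has a history. Two-scale
constructions appear in \citet{yarotsky} and \citet{kohler}, and folding in
\citet{montufar}. The maximum formula goes back to \citet{mcshane}; network
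versions of it are used by \citet{beck} and, with a minimum, by \citet{huang}.
The hat functions are those of the Kuhn triangulation, which \citet{hong} use to
preserve regularity. We write them in the integral form of the extension of
\citet{lovasz}. Combining these devices gives the rate and the Lipschitz bound
together.

\subsection{Empirical consistency for conditional distribution}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Fix
$\tau=\tau_n\in(0,1/2)$ and put
\begin{gather*}
T=1-\tau,\qquad \psi=\max_{t\le T}\alpha_t^{-1},\qquad
\bar\psi=\alpha_T\vee|1-\beta_T|,\qquad d^*=d_x\vee(d+d_y+1),\\
r_n=n^{-1/(d^*+2)},\qquad B_n=\psi(\log n)^{1/2}\log\log n,\qquad
\Lambda_n=\psi B_n .
\end{gather*}
Let $\cF_1$ consist of the $\Lambda_n$-Lipschitz networks
$\R^{d+d_y+1}\to[-B_n,B_n]^{d_y}$ of depth $L_1$ and width $M_1$. Let $\cF_2$
consist of the networks $\R^{d_x}\to[-\log\log n,\log\log n]^d$ of depth $L_2$
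and width $M_2$. With independent draws $\eta_i\sim N(0,I_{d_y})$ and
$t_i\sim\mathrm{Unif}[0,T]$, the estimator is
$$
(\hat g,\hat R)\in\mathop{\mathrm{argmin}}_{g\in\cF_1,\,R\in\cF_2}\sum_{i=1}^n
\bigl\|\dot\alpha_{t_i}\eta_i+\dot\beta_{t_i}Y_i
-g(R(X_i),\alpha_{t_i}\eta_i+\beta_{t_i}Y_i,t_i)\bigr\|_2^2 .
$$
Write $\hat b(x,y,t)=\hat g(\hat R(x),y,t)$. On a grid
$0=\bar t_0<\dots<\bar t_K=T$ with largest step $\Delta$, the Euler sampler
starts from $\hat Y_0=\eta$ and moves with velocity
$\hat b(x,\hat Y_{\bar t_k},\bar t_k)$ on $[\bar t_k,\bar t_{k+1})$. Let
$\hat\pi_T(x)$ be the law of $\hat Y_T$ given the training data.

\begin{theorem}\label{thm:main}
Besides conditions (i)--(iii) of Lemma~\ref{lem:smooth}, assume that
\begin{enumerate}[label=(\roman*),start=4]
\item $\|g_0(z,y,t)-g_0(z',y,t)\|_2\le C_1\alpha_t^{-2}(1+\|y\|_2)\|z-z'\|_2$
for $z,z'\in\cZ$, $y\in\R^{d_y}$ and $t\in(0,1)$;
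\item $R_0$ is Lipschitz, $R_0(X)$ is bounded, and $\|X\|_\infty$ is
sub-Gaussian;
\item for each $x\in\supp(X)$, the ODE \eqref{eq:ode} has a solution with
$Z_t\sim\pi_t(x)$ for all $t<1$.
\end{enumerate}
There is a constant $c_0$ with the following property. Fix $c_1\ge c_0$, and
suppose that $\Delta\le r_n$ and that the four numbers
$$
\frac{L_j}{\log n},\qquad \frac{M_j}{n^{d^*/(2d^*+4)}}\qquad(j=1,2)
$$
lie between $c_0$ and $c_1(\log n)^{c_1}$. Then, for all $n\ge3$,
\begin{equation}\label{eq:main}
\bigl\{\E\,W_2^2(\pi_1(X),\hat\pi_T(X))\bigr\}^{1/2}
\le C\bigl(r_ne^{\Lambda_n}+\bar\psi\bigr).
\end{equation}
Here $W_2$ is the $2$-Wasserstein distance, and the expectation is over the
training data and an independent $X$.
\end{theorem}

Theorem~3 of \citet{xu} bounds $\E W_2$ by the right side of \eqref{eq:main}
with its first term multiplied by
$\psi^2(\log n)^{5/2}[\log(n\vee\psi)]^{1/2}\ge1$, and it requires
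$\Delta\le r_ne^{-\psi^2\log n}$. Thus \eqref{eq:main} implies their bound. Our
conditions (i)--(iii) and (vi) are among their hypotheses. So is (v): their local
Sobolev condition bounds the partial derivatives of $R_0$ on $(-u,u)^{d_x}$ by
$C_2(u+1)/(2u)$, and we may let $u\to\infty$. We do not need their upper bound on
$\nabla_\xi^2U$.

Three points in the original statement call for an interpretation.

\emph{Network sizes.} The statement leaves $L_j$ and $M_j$ unspecified. We read
it as asserting the bound for suitable sizes, which Theorem~\ref{thm:main}
supplies.

\emph{The Lipschitz class.} The main text does not name the norm defining this
class. We use the Euclidean norm on all inputs and outputs. The proof works
equally with any one $\ell_p$ norm on both sides.

\emph{Regularity in $z$.} Their condition (vii) is
$\|\nabla_zg_0\|_2\le C_1(1\vee\|y\|_2)$ for $z\in\cZ$. We read it as the
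corresponding Lipschitz bound, which implies our (iv). This is automatic if $\cZ$
is convex, or if the derivative bound holds on a convex set containing $\cZ$. By
Lemma~\ref{lem:smooth}, (iv) also follows when $\cZ$ is a finite disjoint union
of compact convex sets. Some such reading is necessary. If derivatives are
bounded only at the points of an arbitrary compact $\cZ$, then the stated rate
fails for every estimator; see Section~\ref{app:ex}.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, take $\alpha_t=1-t$, $\beta_t=t$ and
$\tau_n=(\log n)^{-1/4}\log\log n$. Then
$\E\,W_2(\pi_1(X),\hat\pi_T(X))=O(\tau_n)$ as $n\to\infty$.
\end{corollary}

This is immediate, because here $\Lambda_n=\log n/\log\log n$ and
$\bar\psi=\tau_n$.

\section{Conclusion}\label{sec:con}

Both guarantees for GenSDR follow from short arguments. Exhaustiveness comes from
continuity and connectedness. Consistency comes from two elementary lemmas,
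bounded least squares and Gr\"onwall's inequality. Lemma~\ref{lem:net} does not
involve flows and applies to other Lipschitz-constrained estimators. The rate in
Corollary~\ref{cor} remains logarithmic, because the prescribed class allows the
same large Lipschitz constant in $y$ as in $t$. Only the constant in $y$ enters
the Gr\"onwall exponent, so constraining the two separately, in line with a
remark of \citet{xu}, is a natural next step.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:pop}}

\emph{The supports are full.} Fix $x\in\supp(X)$ and $y\in\R^{d_y}$, and let
$J=\{t\in[0,1]:(x,y)\in\supp(X,Y_t)\}$. Then $0\in J$, since $Y_0=\eta$ is
independent of $X$. Let $M$ bound $\|b_0(x',y',t)\|_2$ over $x'\in\supp(X)$,
$\|x'-x\|_2\le1$, $\|y'-y\|_2\le2$ and $t\in[0,1]$. Suppose that
$M|s-t|<\epsilon<1$. For such $x'$, a trajectory within $\epsilon$ of $y$ at time
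$s$ is within $2\epsilon$ of $y$ at time $t$. Using (iv) and integrating over
$x'$, we get
$$
\PP(\|X-x\|_2<\epsilon,\ \|Y_t-y\|_2<2\epsilon)\ge
\PP(\|X-x\|_2<\epsilon,\ \|Y_s-y\|_2<\epsilon).
$$
Hence $J$ is closed. By (iii), $J$ is dense in a neighborhood of each of its
points, so it is also open in $[0,1]$. Thus $J=[0,1]$.

\emph{The fields agree.} Put $b^*(x,y,t)=g^*(R^*(x),y,t)$. By (i),
$\mathcal L(g^*,R^*)\le\nu_0$. By (ii) and the orthogonality of conditional
expectation,
$$
\mathcal L(g^*,R^*)=\nu_0+\int_0^1\E\|(b^*-b_0)(X,Y_t,t)\|_2^2\dd t,
$$
so the integral vanishes. Continuity and full support now give $b^*=b_0$
everywhere on $\supp(X)\times\R^{d_y}\times[0,1]$.

Two points of $\supp(X)$ with the same value of $R^*$ therefore have the same
ODE, and by (iv) the same law $\pi_1$. The conditional law of $X$ given $R^*(X)$
is almost surely carried by the corresponding fiber of $R^*$ in $\supp(X)$. So,
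for each Borel set $D$,
$$
\PP(Y\in D\mid R^*(X))=\E[\pi_1(X)(D)\mid R^*(X)]=\pi_1(X)(D)\quad\text{a.s.}
$$
This says that $Y\indep X\mid R^*(X)$, and the minimality of $\mathcal G_{Y|X}$
finishes the proof. \qed

\section{Proofs for Section \ref{sec:err}}

\subsection{Proof of Lemma \ref{lem:smooth}}

Fix $z$. Convexity and (iii) give
$\rho\|\nabla_\xi U(0,z)\|_2\le\log(\bar c/\underline c)$. Hence
$U(\xi,z)\ge-C-C\|\xi\|_2+\kappa\|\xi\|_2^2/2$, which proves the tail bound.

By (i) and $\alpha_0=1$, we have $\alpha_t>0$ for $t<1$. Given $R_0(X)=z$ and
$Y_t=y$, the density of $Y$ is proportional to $p_1(\xi|z)e^{h(\xi)}$, where
$$
h(\xi)=\alpha_t^{-2}\bigl(\beta_ty^\top\xi-\beta_t^2\|\xi\|_2^2/2\bigr).
$$
Write $\E_*$ and $\mathrm{Cov}_*$ for moments under this law. It satisfies
\eqref{eq:bl} with
$\lambda^{-1}=\alpha_t^2/(\kappa\alpha_t^2+\beta_t^2)\le C\alpha_t^2$, because
the denominator is continuous and positive on $[0,1]$.

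Let $\theta$ be $t$ or a coordinate of $y$. The tail bound allows
differentiation under the integral, so
$\partial_\theta\mu=\mathrm{Cov}_*(\xi,\partial_\theta h)$. Apply
Cauchy--Schwarz to each coordinate, and then \eqref{eq:bl} to both factors:
\begin{equation}\label{eq:key}
\|\partial_\theta\mu\|_2\le
C\alpha_t^2\bigl(\E_*\|\nabla_\xi\partial_\theta h\|_2^2\bigr)^{1/2}.
\end{equation}

For a coordinate of $y$, we have
$\|\nabla_\xi\partial_\theta h\|_2=\beta_t/\alpha_t^2$. So $\mu$ is
$C$-Lipschitz in $y$. Given $R_0(X)=z$, the variables $\mu(z,Y_t,t)$ and $Y$ have
the same mean, whence
$$
\|\mu(z,y,t)\|_2\le\E\bigl[\|Y\|_2+C\|y-Y_t\|_2\bigm|R_0(X)=z\bigr]
\le C(1+\|y\|_2).
$$
Consequently
$\E_*\|\xi\|_2^2\le\|\mu\|_2^2+d_y/\lambda\le C(1+\|y\|_2)^2$.

For $\theta=t$, we have
$\|\nabla_\xi\partial_th\|_2\le C\alpha_t^{-3}(\|y\|_2+\|\xi\|_2)$. So
\eqref{eq:key} gives $\|\partial_t\mu\|_2\le C\alpha_t^{-1}(1+\|y\|_2)$. The
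three bounds on $g_0$ follow from \eqref{eq:g0} and the product rule. \qed

\subsection{Proof of Lemma \ref{lem:net}}

All distances in this proof are $\ell_1$ distances. Extend $f$ by
$u\mapsto\sup_{w\in\Omega}\{f(w)-\gamma\|u-w\|_1\}$. After rescaling, $f$ is
$1$-Lipschitz on $[0,m^2]^k$, and we need error at most $k$.

\emph{Folding.} Split the cube into $m^k$ closed cubes $Q$ of side $m$. Let
$\Phi$ apply to each coordinate the zigzag $a\mapsto\dist(a,2m\mathbb Z)$ on
$[0,m^2]$, continued by constants outside. Then $\Phi:\R^k\to[0,m]^k$ is
$1$-Lipschitz and maps each $Q$ isometrically onto $[0,m]^k$. Put
$f_Q=f\circ(\Phi|_Q)^{-1}$. The functions $f_Q\circ\Phi$ and $f$ are
$1$-Lipschitz and agree on $Q$, so they differ at $u$ by at most $2\,\dist(u,Q)$.
Therefore
\begin{equation}\label{eq:max}
f(u)=\max_Q\{f_Q(\Phi(u))-2\,\dist(u,Q)\},\qquad u\in[0,m^2]^k .
\end{equation}

\emph{Interpolation.} For $v\in[0,m]^k$, with the floor taken coordinatewise,
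set
$$
\tilde f_Q(v)=\int_0^1f_Q(\lfloor v+s1_k\rfloor)\dd s
=\sum_{j\in\{0,\dots,m\}^k}f_Q(j)\,\varphi(v-j).
$$
Here $\varphi(w)=\bigl(1-\max_l(w_l)_+-\max_l(-w_l)_+\bigr)_+$ is the length of
$\{s\in[0,1):w+s1_k\in[0,1)^k\}$. Rounding moves each coordinate by at most $1$,
so $|\tilde f_Q-f_Q|\le k$. Also $\tilde f_Q$ is $1$-Lipschitz, since
$\int_0^1|\lfloor a+s\rfloor-\lfloor a'+s\rfloor|\dd s=|a-a'|$. Hence
$$
F(u)=\max_Q\Bigl\{\sum_jf_Q(j)\,\varphi(\Phi(u)-j)-2\,\dist(u,Q)\Bigr\}
$$
is $3$-Lipschitz on $\R^k$. By \eqref{eq:max}, it is within $k$ of $f$ on the
cube.

\emph{Size.} The map $\Phi$ and all the distances $\dist(u,Q)$ are linear in the
units $(u_l-im)_+$ and $(im-u_l)_+$, where $1\le l\le k$ and $0\le i\le m$. The
$(m+1)^k$ features $\varphi(\Phi(u)-j)$ do not depend on $Q$, and each takes
$O_k(1)$ further units. One affine map then produces all $m^k$ expressions in
braces. A binary tree of depth $\lceil k\log_2m\rceil$ and width $O(m^k)$ takes
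their maximum. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $a\lesssim a'$ if $a\le C(\psi\log n)^Ca'$. Since $\psi\ge1$, we have
$B_n,\Lambda_n\lesssim1$. Draw $t\sim\mathrm{Unif}[0,T]$ independently, and put
$$
\zeta=(X,Y_t,t),\qquad V=\dot\alpha_t\eta+\dot\beta_tY,\qquad
\|b\|^2=\E_\zeta\|b(\zeta)\|_2^2 .
$$
Then $b_0(\zeta)=\E[V\mid\zeta]$, and $\hat b$ is a least squares fit to $n$
independent copies $(\zeta_i,V_i)$.

By Lemma~\ref{lem:smooth} and (v), we can choose $A=C(\log n)^{1/2}\ge1$ so that
$\cZ\subseteq[-A,A]^d$ and the event
$G=\{\|X\|_\infty\vee\|Y_t\|_2\vee\|V\|_2\le A\}$ has $\PP(G^c)\le Cn^{-4}$. The
fourth moments of $V$, and hence of $b_0(\zeta)$, are bounded. So
Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\E\bigl[(1+\|V\|_2^2+\|b_0(\zeta)\|_2^2)\mathbf 1_{G^c}\bigr]\le Cn^{-2}.
\end{equation}

Steps 1 and 2 prove that
\begin{equation}\label{eq:vel}
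\E\|\hat b-b_0\|^2\lesssim r_n^2 .
\end{equation}
In doing so we may assume that $n$ exceeds a constant, because
$\|\hat b-b_0\|\lesssim1$ always holds.

\emph{Step 1: approximation.} On $\cZ\times\{\|y\|_2\le A\}\times[0,T]$, the
function $g_0$ is bounded by $C\psi A$ and is $C\psi^2A$-Lipschitz. This follows
from Lemma~\ref{lem:smooth} and (iv) by changing one argument at a time; (iv)
extends to $t=0$ by continuity. Apply Lemma~\ref{lem:net} with
$m=\lceil r_n^{-1/2}\rceil$ to each coordinate of $g_0$ on this set, and to each
coordinate of $R_0$ on $\supp(X)\cap[-A,A]^{d_x}$. The resulting networks have
width at most $Cn^{d^*/(2d^*+4)}$ and depth at most $C\log n$, which determines
$c_0$.

Clip their outputs at $\pm B_n$ and $\pm\log\log n$, respectively, and call the
results $\bar g$ and $\bar R$. Once $\log\log n$ exceeds a constant, the targets
lie within the clipping ranges, and the Lipschitz constant $C\psi^2A$ of $\bar g$
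is at most $\Lambda_n$. Thus $(\bar g,\bar R)\in\cF_1\times\cF_2$. On $G$, the
field $\bar b(x,y,t)=\bar g(\bar R(x),y,t)$ satisfies
$$
\|(\bar b-b_0)(\zeta)\|_2\le\Lambda_n\|\bar R(X)-R_0(X)\|_2
+\|(\bar g-g_0)(R_0(X),Y_t,t)\|_2\lesssim m^{-2}\le r_n .
$$
Together with \eqref{eq:tail}, this gives $\|\bar b-b_0\|\lesssim r_n$.

\emph{Step 2: estimation.} Let $V'$ be $V$ clipped coordinatewise to $[-A,A]$,
and put $b'(\zeta)=\E[V'\mid\zeta]$. Jensen's inequality and \eqref{eq:tail} give
$\|b'-b_0\|\le C/n$. Set
$$
D_n(b)=\frac1n\sum_{i=1}^n
\bigl\{\|b(\zeta_i)-V_i'\|_2^2-\|b'(\zeta_i)-V_i'\|_2^2\bigr\}.
$$
All fields $g(R(x),y,t)$ with $(g,R)\in\cF_1\times\cF_2$ are computed by one
architecture. Its depth is $L\lesssim1$, and its number of parameters satisfies
$S\lesssim n^{d^*/(d^*+2)}=nr_n^2$ and $\log S\lesssim1$.

Apply \eqref{eq:ls} to each coordinate of $V'$, with $B=A\vee B_n$. With
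probability at least $1-C/n$, all $d_y$ inequalities hold and $V_i'=V_i$ for every
$i$. On this event $\hat b$ minimizes $D_n$, so
$$
\|\hat b-b'\|^2-2D_n(\bar b)\le\|\hat b-b'\|^2-2D_n(\hat b)\lesssim r_n^2 .
$$
Off this event, the left side is at most $CB^2\lesssim1$. Since
$\E D_n(\bar b)=\|\bar b-b'\|^2\lesssim r_n^2$ and $1/n\le r_n^2$, taking
expectations proves \eqref{eq:vel}.

\emph{Step 3: sampling.} Fix the training data and $x$. Start $Z$ and $\hat Y$
from the same $\eta$, and put $e_s=\|Z_s-\hat Y_s\|_2$. For
$s\in[\bar t_k,\bar t_{k+1})$ we have
$\|\hat Y_s-\hat Y_{\bar t_k}\|_2\le\sqrt{d_y}B_n\Delta$. Hence the two
velocities differ by
$$
\|b_0(x,Z_s,s)-\hat b(x,\hat Y_{\bar t_k},\bar t_k)\|_2\le
\|(b_0-\hat b)(x,Z_s,s)\|_2+\Lambda_ne_s+\Lambda_n(\sqrt{d_y}B_n+1)\Delta .
$$
Gr\"onwall's inequality yields
$$
W_2(\pi_T(x),\hat\pi_T(x))^2\le\E_\eta e_T^2\lesssim e^{2T\Lambda_n}
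\Bigl(\int_0^T\E_\eta\|(b_0-\hat b)(x,Z_s,s)\|_2^2\dd s+\Delta^2\Bigr).
$$
By (vi), the integral averages over $X$ to $T\|\hat b-b_0\|^2$. Moreover, the
coupling $Y_T-Y=\alpha_T\eta-(1-\beta_T)Y$ gives
$W_2(\pi_1(x),\pi_T(x))\le C\bar\psi$. From \eqref{eq:vel}, $\Delta\le r_n$ and
$T=1-\tau$, we obtain
$$
\bigl\{\E\,W_2^2(\pi_1(X),\hat\pi_T(X))\bigr\}^{1/2}
\le C\bigl[(\psi\log n)^Ce^{-\tau\Lambda_n}\bigr]\,r_ne^{\Lambda_n}+C\bar\psi .
$$
Finally, $\psi^{-1}\le\alpha_T\le C\tau$, because $\alpha_1=0$. Thus
$\tau\Lambda_n\ge cB_n\ge c(\psi\log n)^{1/2}$ for $n\ge3$, and the factor in
square brackets is bounded by a constant. \qed

\section{The derivative condition on an arbitrary support}\label{app:ex}

This example is not used above. It shows that a bound on $\nabla_zg_0$ at the
points of $\cZ$ alone cannot give the rate in \citet[Theorem 3]{xu}.

Take $d_x=d=d_y=1$, $R_0(x)=x$, and $\alpha_t,\beta_t,\tau_n$ as in
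Corollary~\ref{cor}. For $k\ge1$, let $n_k=\lceil\exp(e^{8k})\rceil$ and choose a
set $\cZ_k$ of $n_k$ points in $(1/(k+1),1/k)$. Let $X$ put mass $2^{-k}/n_k$ on
each of them, so that $\cZ=\{0\}\cup\bigcup_k\cZ_k$ is compact. Given signs
$\sigma_z$, a sum of smooth bumps with small disjoint supports gives a function
$f$ that equals the constant $\sigma_zz^2$ near each $z\in\cZ\setminus\{0\}$ and
satisfies $|f(u)|\le2u^2$. Then $f$ is differentiable on $\R$ and $f'=0$ on $\cZ$.

Let $Y\mid X\sim N(f(X),1)$. Since $f$ is injective on $\cZ$, the central
$\sigma$-field is $\sigma(X)$. Also
$$
g_0(z,y,t)=f(z)+\frac{2t-1}{t^2+(1-t)^2}\,(y-tf(z)),
$$
so $\nabla_zg_0=0$ on $\cZ$. The other hypotheses of that theorem hold as well,
and its bound at $n=n_k$ is $O(\tau_{n_k})=O(ke^{-2k})$.

Now fix any estimator of $\pi_1$, and draw the signs independently and uniformly.
A point $z\in\cZ_k$ is missing from a sample of size $n_k$ with probability at
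least $1/2$. In that case the estimate is independent of $\sigma_z$. The two
candidate laws are $2z^2$ apart in $W_2$, so the error at $z$ is at least
$(k+1)^{-2}$ with overall probability at least $1/4$.

Let $q_k(\sigma)\in[0,1]$ be the probability of such an error at $X$, given the
signs and $X\in\cZ_k$. Then $\E q_k\ge1/4$, and Fatou's lemma applied to $1-q_k$
gives a fixed choice of signs with $\limsup_kq_k\ge1/4$. For this distribution,
the expected error at $n=n_k$ is at least $2^{-k}(k+1)^{-2}/5$ for infinitely
many $k$. This is not $O(ke^{-2k})$.

\end{document}
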